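# The Communication Cost of Federated Multi-Agent RL with Identical Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated multi-agent reinforcement learning (MARL) trains a shared policy while synchronizing the agents only occasionally. Its communication cost is usually attributed to differences between agents, and learnable aggregation has been proposed to reduce it. We show that almost all of this cost remains when the agents are identical. Consider a symmetric team objective with smoothness $L$, coupling $\delta\le L$, initial gap $\Delta$ and gradient noise variance $\sigma^2$. Suppose each agent's sample budget $N$ is large enough to run SGD alone. We prove that the minimax number of rounds needed to reach $\mathbb E\|\nabla F\|^2\le\epsilon$ is

$$\Theta\left(1+\frac{\Delta}{\epsilon}\min\left\{\delta,\ \frac{L}{\log\big(2+N\epsilon^2/(L\Delta\sigma^2)\big)}\right\}\right).$$

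One round suffices without noise or without interaction. With both, and $\delta=L$, communicating $\tau$ times less often than centralized training requires a number of samples exponential in $\tau$. The lower bound holds in polynomial dimension for all randomized protocols, including those that learn aggregation weights, select clients or signal through the environment. Fixed weights attain it.

**Keywords:** Multi-agent reinforcement learning · Federated learning · Communication complexity.

## 1 Introduction

Cooperative MARL commonly lets all agents share one policy. Centralized training keeps the copies equal by exchanging gradients at every update, and reaches an $\epsilon$-stationary policy in $O(L\Delta/\epsilon)$ exchanges. Federated MARL tries to communicate less. FMARL [14] averages local updates periodically. Zhang et al. [16] argue that interaction makes the agents' experience non-*i.i.d.*, and propose FMRL-LA, in which the server learns to select and weight agents from short reports.

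Neither analysis models the interaction itself, because both assume that an agent's expected gradient depends only on its own parameters. In a shared environment it also depends on the policies its teammates are currently running. The learning-rate condition in [16] also prevents its bounds from certifying fewer than order $L\Delta/\epsilon$ rounds. This leaves two questions. How much communication does interaction alone require? How much of it can a better aggregation rule remove?

Known lower bounds do not answer these questions. They either give the clients different objectives [9], or measure the communication needed to save samples relative to a single learner [10, 12]. Identical, non-interacting clients with enough samples need only one round, since one of them can train alone.

We answer both questions up to universal constants. Our agents are interchangeable, and whenever they hold the same parameters their stochastic gradients are *i.i.d.* and unbiased. Nevertheless, with strong coupling and any polynomial sample budget, they must communicate as often as centralized training does, up to a logarithmic factor. We determine that factor and show that no aggregation rule improves on it in the worst case.

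The obstacle is that independent noise gives the agents slightly different information, and a nonconvex objective can amplify this difference exponentially. We construct an objective on which no algorithm can undo the amplification, and on which further progress requires the agents to agree.

## 2 Preliminary

**Cooperative MARL** There are $n\ge2$ agents with parameters $\Theta=(\theta_1,\dots,\theta_n)\in(\mathbb R^D)^n$. The team loss $J(\Theta)$ is the negative expected return of the joint policy. The shared-policy objective and the local gradients are

$$F(\theta)=J(\theta,\dots,\theta),\qquad G_i(\Theta)=n\nabla_{\theta_i}J(\Theta).$$

As in [14, 16], we describe the environment through smoothness and a stochastic gradient oracle. Any such $J$ is the loss of a one-step game in which agent $i$ plays the action $\theta_i$. Logarithms have base 2, and $c,C$ denote positive universal constants whose values may change.

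**Federated MARL** A *protocol* runs for $N$ steps. In step $t$, each agent chooses $\theta_i^t$ and privately receives a noisy estimate of $G_i(\Theta^t)$, called its *response*.

After each step, a coordinator broadcasts $b$ bits and decides whether to hold a *round*. The coordinator knows the instance and the entire past, but not future noise. In a round, all agents share everything they have observed. A response is *visible* to an agent if it is the agent's own or has been shared in a round.

A final round follows step $N$, and the server then outputs $\hat\theta$ from the shared information. We write $K\ge1$ for the maximum number of rounds, including the final one. Agents and server have unlimited computation and may use shared and private randomness. The goal is

$$\mathbb E\|\nabla F(\hat\theta)\|^2\le\epsilon. \tag{1}$$

Broadcasts do not count as rounds. They can carry finite-precision rewards, utilities, aggregation weights and selection decisions. The model therefore includes FMRL-LA's aggregation mechanism, with its first upload stage free and each global model update counted as one round.

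## 3 Federated MARL with Fixed Aggregation

Define

$$T=\frac{L\Delta}{\epsilon},\qquad B=\frac{N\epsilon}{T\sigma^2},\qquad K_0=\frac{\Delta}{\epsilon}\min\left\{\delta,\frac{L}{\log(2+B)}\right\},$$

where the parameters are those of Assumptions 1–3 below. Up to constants, $T$ is the number of centralized updates, and $B$ is the ratio of $N$ to the sample cost $T\sigma^2/\epsilon$ of SGD.

**Server Side** After every $\tau$ updates, the server resets all agents to $\bar\theta=\sum_iw_i\theta_i$. At the end it outputs the value that $\sum_iw_i\theta_i$ had just before a uniformly random update.

**Client Side** All agents start at $0$, and there are $Q=\lceil24T\rceil$ updates. In each update, an agent with $w_i>0$ averages $\beta=\lfloor N/Q\rfloor$ responses and takes a gradient step of size $\eta=1/(4L)$. An agent with $w_i=0$ keeps running the last global policy.

**Framework Design** We use two choices of weights. Both take $\lceil Q/\tau\rceil$ rounds and need no broadcasts.

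- *Periodic averaging:* $w_i=1/n$ and $\tau=1+\lfloor\log_{3/2}(1+\sqrt{B/150})\rfloor$.
- *Single learner:* $w=(1,0,\dots,0)$ and $\tau=\lceil L/\delta\rceil$.

The first is local SGD [14]. The second holds teammates fixed, as decoupled methods for games do [15, 17]. Our main contribution is the proof that the better of the two is optimal.

## 4 Convergence Analysis

**Assumption 1** *(Identical agents) $J$ is differentiable and invariant under permutations of the agents, and $F(0)-\inf F\le\Delta$.*

**Assumption 2** *(Smoothness and coupling) For some $0<\delta\le L$ and all $i,\Theta,\Theta'$,*
$$\|G_i(\Theta)-G_i(\Theta')\|\le L\|\theta_i-\theta_i'\|+\frac\delta n\sum_j\|\theta_j-\theta_j'\|.$$

**Assumption 3** *(I.i.d. noise) Every response is the same function of the agent's parameters, the multiset of its teammates' parameters, and a noise variable drawn i.i.d. across agents and steps. The response to agent $i$ has mean $G_i(\Theta)$ and variance at most $\sigma^2$, where $\sigma>0$.*

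Assumption 1 gives $G_i(\theta,\dots,\theta)=\nabla F(\theta)$, so the gradient dissimilarity at every shared policy is zero. Assumption 2 makes $F$ $2L$-smooth. The proofs of the following theorems are in the Appendix.

**Theorem 1.** *Suppose Assumptions 1–3 hold and $T\ge1$.*

*(a) If $N\ge100T\max\{1,\sigma^2/(n\epsilon)\}$, periodic averaging achieves (1) with $K\le1+CT/\log(2+B)$.*

*(b) If $N\ge100T\max\{1,\sigma^2/\epsilon\}$, the single learner achieves (1) with $K\le1+25\delta\Delta/\epsilon$.*

**Theorem 2.** *There are universal constants $c,C$ with the following property. Let $n\ge2$, $b\ge0$, $N\ge T$ and $1\le K\le cK_0$. There is a dimension*
$$D\le\big(N+n+b+\sigma^2/\epsilon+\epsilon/\sigma^2\big)^C$$
*in which, for every protocol with at most $K$ rounds, some instance satisfying Assumptions 1–3 gives*
$$\Pr\big[\|\nabla F(\hat\theta)\|^2\ge4\epsilon\big]\ge0.9.$$

Let $K^*$ be the least $K$ such that, in every dimension, some protocol with at most $K$ rounds achieves (1) on all instances.

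**Theorem 3.** *If $T\ge1$ and $N\ge100T\max\{1,\sigma^2/\epsilon\}$, then*
$$c(1+K_0)\le K^*\le C(1+K_0)$$
*for all $n\ge2$ and $b\ge0$. If $\delta=L$, this holds already for $N\ge100T\max\{1,\sigma^2/(n\epsilon)\}$.*

**Discussion** Take $\delta=L$. For a budget between those of minibatch SGD and single-agent SGD, we have $B=O(1)$, so synchronizing at every update is optimal. Saving a large factor $\tau$ in rounds requires $B\ge2^{c\tau}$. The answer does not depend on $b$, so utility reports and learned weights improve the worst-case number of rounds by at most a constant factor.

**Special Cases** If $\sigma=0$, agents running the same deterministic method stay equal, and one round suffices. If $\delta=0$, the single learner needs one round. In contrast, fix any positive $L,\delta,\sigma,\Delta$ and let $N=\epsilon^{-a}$ for a constant $a>2$. Then, as $\epsilon\to0$,
$$K^*=\Theta\left(\frac1{\epsilon\log(1/\epsilon)}\right).$$

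**Comparison with Supervised Federated Learning** For non-interacting clients with arbitrarily different $L$-smooth losses, minibatch SGD needs $O(T)$ rounds. Identical, strongly interacting agents are therefore as expensive as the most heterogeneous supervised clients, up to the factor $\log(2+B)$. Assumptions that only compare the agents' gradients at a common policy cannot detect this cost.

## 5 Hard Instance

**Variables** Fix positive integers $d,m,M$ and reals $\lambda\ge1$ and $0<\kappa\le d$, with $2^m\ge\max\{12d^2,\lambda\}$. A parameter vector $x$ has *blocks* $k=0,\dots,M$, each with *levels*
$$x^{k,\ell}\in(\mathbb R^d)^{\otimes2^\ell},\qquad\ell=0,\dots,m.$$
Put $\lambda_\ell=\max\{1,2^{\ell-m}\lambda\}$ and $y^{k,\ell}=x^{k,\ell}/\lambda_\ell$. Thus $\lambda_0=1$ and $\lambda_m=\lambda$. Appendix A.2 reduces the dimension to a polynomial.

**Objective** Fix smooth functions $\chi,\omega,\Psi:\mathbb R\to[0,1]$ such that:

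- $\chi=1$ on $(-\infty,4]$ and $\chi=0$ on $[9,\infty)$;
- $\omega=0$ on $(-\infty,1]$, and $\omega(r)\le r^{-1/2}$ for $r>1$, with equality for $r\ge4$;
- $\Psi=0$ on $(-\infty,3/4]$ and $\Psi=1$ on $[1,\infty)$.

With $|y|$ denoting the coordinatewise absolute value, set
$$\phi(y)=\chi(\|y\|^2)y,\qquad p(y)=\omega(\|y\|^2)y,\qquad W(y)=\chi(\|y\|^2)\langle y,|y|\rangle.$$
For a universal constant $A$ fixed in Lemma 2, the individual loss is
$$f(x)=-\sum_{k=0}^M\left[A\sum_{\ell=0}^m\lambda_\ell W(y^{k,\ell})+\sum_{\ell=1}^m\lambda_\ell\big\langle\phi(y^{k,\ell}),\,p(y^{k,\ell-1})^{\otimes2}\big\rangle\right].$$

Let $\mathbf 1_j\in\mathbb R^d$ be the indicator of the first $j$ coordinates, and let $s=d^{-3/2}\sum_{j=1}^d\mathbf 1_j$. Then $s\ge0$ and $1/3\le\|s\|^2\le1$. For $X=(x_1,\dots,x_n)$, define
$$P_k=\frac1n\sum_ip(y_i^{k,m}),\qquad S_k=\frac1n\sum_i\langle\phi(y_i^{k,0}),s\rangle,\qquad a_0=1,\quad a_k=\Psi(\|P_{k-1}\|^2).$$
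The team loss is
$$J^0(X)=\frac1n\sum_if(x_i)+I(X),\qquad I(X)=-\sum_{k=0}^Ma_kS_k.$$
Write $F^0$ for its shared-policy objective and $G_i^0=\nabla f(x_i)+I_i$ for its local gradients. With primes denoting Jacobians, the only nonzero levels of $I_i$ are
$$I_i^{k,0}=-a_k\phi'(y_i^{k,0})s,\qquad I_i^{k,m}=-\frac2\lambda S_{k+1}\Psi'(\|P_k\|^2)\,p'(y_i^{k,m})P_k, \tag{2}$$
where the second formula applies for $k<M$.

**Noise** Let $\xi\in\{0,1\}^d$ have independent Bernoulli$(\kappa/d)$ entries, and set
$$\hat s(\xi)=\frac1{\kappa\sqrt d}\sum_j\xi_j\mathbf 1_j.$$
This vector has mean $s$, variance at most $1/\kappa$ and norm at most $d/\kappa$. Let $k^*(X)=\max\{k:a_k>0\}$. The response $g_i^0(X;\xi)$ is $G_i^0(X)$ with $s$ replaced by $\hat s(\xi)$ in $I_i^{k^*,0}$ only.

**Mechanism** In each block, level 0 is pulled towards $s$, and each further level is pulled towards the tensor square of the previous one. The next block becomes active only when the agents' top levels agree.

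Two agents typically observe step vectors with different breakpoints. The subspaces they can reach at level 0 then meet at a positive angle, and each level squares its cosine. After $m$ levels the subspaces are almost orthogonal, so the agents need a round to proceed. The term $W$ excludes stationary points at which they could stop early.

## 6 Related Work

**Cooperative MARL and Games** Xiong and Singh [13] give communication upper bounds for finite potential games and cooperative Markov games under a gap assumption. Yoon et al. [15] and Zindari et al. [17] analyze local updates under strong-monotonicity-type assumptions. Our $\delta$ plays the role of the coupling constant in [17]. These works seek equilibria among separate policies, whereas we bound the cost of maintaining a shared one.

**Federated Optimization and RL** The closest lower bounds are those of Patel et al. [9] for nonconvex distributed optimization, Woodworth et al. [12] for homogeneous convex optimization, and Salgia and Chi [10] for federated Q-learning. Their clients do not interact. For identical clients, their communication requirements disappear once the sample budget is a large enough polynomial, while ours persists.

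**Reproducibility and Proof Techniques** Whether independent noisy runs can agree is studied in [1, 6]. Lemma 3(b) is a subspace analogue of arguments about maximal correlation and common randomness [11]. Chains of hidden variables, random rotations and soft projections follow Carmon et al. [4]. Placing noise at the frontier of a chain, and restoring unbiasedness with a rare large term, follow Arjevani et al. [2]. Our dimension reduction uses the Johnson–Lindenstrauss lemma [7] and the convex-envelope extension formula of Azagra et al. [3], which builds on [8]. Drori and Shamir [5] also use smooth interpolation to prove lower bounds.

## 7 Conclusion

Interaction and independent noise together force identical agents to communicate, and Theorem 3 gives the resulting cost up to constants. This supports the view in [16] that interaction is a central obstacle, and shows that learnable aggregation cannot remove it in the worst case.

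The result concerns gradient feedback and guarantees that are uniform over the dimension. It does not rule out gains on structured or low-dimensional tasks, or when agents observe their teammates' actions in full. When $\delta\ll L$ and $N$ is too small for single-agent SGD, our lower bound still applies, but we do not claim that it is tight.

## A Appendix

### A.1 Proof Preliminaries

The maps $\phi,p,W$ and their first derivatives are bounded and Lipschitz, with constants independent of the dimension. For $W$ this follows from $\nabla\langle y,|y|\rangle=2|y|$. Also $\|p\|\le1$, and the Jacobians $\phi'(y)$ and $p'(y)$ are linear combinations of the identity and $yy^\top$.

**Lemma 1.** *We have $|f|+|I|\le CM(m+\lambda)$. Each level of $\nabla f$ and of $I_i$ has norm at most $C$, the map $\nabla f$ is $C$-Lipschitz, and*
$$\|I_i(X)-I_i(X')\|\le C\|x_i-x_i'\|+\frac C{\lambda n}\sum_j\|x_j-x_j'\|.$$
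*The response $g_i^0$ is unbiased and has variance at most $C/\kappa$.*

*Proof.* The first bound follows from $\sum_\ell\lambda_\ell\le m+1+2\lambda$. Since $1\le\lambda_{\ell-1}\le\lambda_\ell\le2\lambda_{\ell-1}$, every summand of $f$ has a gradient that is $C$-bounded and $C$-Lipschitz. Each level occurs in at most three summands, which gives the claims about $\nabla f$.

All factors in (2) are bounded. When $X$ changes to $X'$, the vector $P_k$ changes by at most $\frac C{\lambda n}\sum_j\|x_j^{k,m}-x_j'^{\,k,m}\|$. The scalar $S_{k+1}$ changes by at most $\frac Cn\sum_j\|x_j^{k+1,0}-x_j'^{\,k+1,0}\|$, and it occurs with a factor $1/\lambda$. The Jacobians depend only on $x_i$. Summing squares over $k$ and applying Minkowski's inequality gives the displayed bound. The last claim follows from the mean and variance of $\hat s$. ∎

**Lemma 2.** *For a suitable universal $A$, if block $M$ of $x$ is zero, then some level satisfies $\|x^{k,\ell}\|<2\lambda$ and $\|(\nabla F^0(x))^{k,\ell}\|\ge1/2$.*

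*Proof.* Take the lexicographically first $(k,\ell)$ for which $y=y^{k,\ell}$ has norm less than 2. At the preceding level, if there is one, $p$ takes a unit value $u$. In particular $a_k=1$ if $\ell=0$. Hence
$$-(\nabla F^0(x))^{k,\ell}=2A|y|+v+o,$$
where $v=s$ if $\ell=0$, and $v=u\otimes u$ otherwise. The vector $o$ comes from the term, if any, that links this level to the next through $p(y)$. It vanishes if $\|y\|\le1$, and $\|o\|\le C_0$ for a universal $C_0$ independent of $A$. Set $A=C_0+1$.

If $\|y\|\ge1$, the norm is at least $2A-1-C_0\ge1$. Otherwise $o=0$, and since $2A|y|$ is coordinatewise nonnegative, the norm is at least that of the positive part $v_+$. Finally, $\|s_+\|^2\ge1/3$ and
$$\|(u\otimes u)_+\|^2=\|u_+\|^4+\|u_-\|^4\ge1/2.\qquad∎$$

For $Y\subseteq\{1,\dots,d\}$, let $V(Y)=\operatorname{span}\{\mathbf 1_j:j\in Y\}$. Call a block *$Y$-stepped* if its level $\ell$ lies in $V(Y)^{\otimes2^\ell}$ for every $\ell$. Such blocks form a linear space, which is $\{0\}$ when $Y=\emptyset$.

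**Lemma 3.** *(a) If block $k$ of $x$ is $Y$-stepped, so is block $k$ of $\nabla f(x)$, and $\phi'(y^{k,0})$ preserves $V(Y)$.*

*(b) If $Y\cap Y'=\emptyset$, then $|\langle u,u'\rangle|\le\|u\|\|u'\|/10$ for all $u\in V(Y)^{\otimes2^m}$ and $u'\in V(Y')^{\otimes2^m}$.*

*Proof.* (a) The space $V(Y)$ is spanned by indicators of disjoint intervals. So $E=V(Y)^{\otimes2^\ell}$ is spanned by indicators of disjoint boxes, and is closed under $|\cdot|$. For $y\in E$, the vectors $\phi(y),p(y),\nabla W(y)$ therefore lie in $E$, and $\phi'(y),p'(y)$ preserve $E$. Tensor squares of vectors in $E$ lie in $E\otimes E$. Contracting an element of $E\otimes E$ with a vector gives an element of $E$. These are all the operations that occur in $\nabla f$.

(b) Let $(\partial v)_j=v_j-v_{j+1}$, with $v_{d+1}=0$. Then $\|v\|/d\le\|\partial v\|\le2\|v\|$. For unit vectors $v\in V(Y)$ and $v'\in V(Y')$, the vectors $\partial v$ and $\partial v'$ have disjoint supports. Hence
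$$4\|v-v'\|^2\ge\|\partial v\|^2+\|\partial v'\|^2\ge2/d^2,$$
and $\langle v,v'\rangle\le1-1/(4d^2)$. The product of the orthogonal projections onto $V(Y)$ and $V(Y')$ thus has norm at most $1-1/(4d^2)$. Operator norms multiply under tensor products, and $(1-1/(4d^2))^{2^m}\le e^{-3}<1/10$. ∎

A *span run* is a random sequence of queries $X^1,\dots,X^N$ with responses $g_i^0(X^t;\xi_i^t)$ and at most $K$ rounds, subject to two conditions. Each $x_i^t$ lies in the span of the responses visible to agent $i$. The history up to and including the choice of $X^t$ is independent of the noise in steps $t$ and later. The coefficients and round times are otherwise arbitrary.

**Lemma 4.** *Let $M\ge2K$, $H=\lceil4N/M\rceil$ and $d\ge1000(H\kappa)^2$. In any span run, with probability at least $0.96$, block $M$ of every response is zero.*

*Proof.* Let $t_k$ be the first step with $k^*(X^t)\ge k$, or $\infty$ if there is none. Thus $t_0=1$ and $t_{M+1}=\infty$.

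Suppose $t<t_{k+1}$. If $k<M$ then $a_{k+1}=0$, and so $\Psi'(\|P_k\|^2)=0$ because $\Psi\ge0$. Moreover, $a_k>0$ implies $k^*=k$. Therefore block $k$ of agent $i$'s response equals
$$\text{block }k\text{ of }\nabla f(x_i^t),\quad\text{plus }-a_k\phi'(y_i^{k,0})\hat s(\xi_i^t)\text{ in level }0. \tag{3}$$
Before $t_k$ we have $a_k=0$. Induction using Lemma 3(a) with $Y=\emptyset$ shows that block $k$ is zero in all responses before $t_k$, and in all queries up to and including $t_k$.

Suppose $t_{k+1}<\infty$. At that step all blocks above $k$ of the queries are zero, so $k^*=k+1$ and
$$\|P_k\|^2>3/4. \tag{4}$$
In particular $t_k<t_{k+1}$. Call the steps $t_k,\dots,t_{k+1}-1$ *phase $k$*.

Extend the noise sequence beyond step $N$. When $t_k<\infty$, let $Y_i$ be the union of the supports of $\xi_i^t$ over $t_k\le t<t_k+H$. The event $\{t_k=t\}$ is independent of the noise from step $t$ on. So, given $t_k$, for $i\ne j$,
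$$\Pr[Y_i\cap Y_j\ne\emptyset]\le d(H\kappa/d)^2\le1/1000.$$
Call $k$ *lucky* if $t_k<\infty$ and these sets intersect for more than a tenth of the pairs $i\ne j$. By Markov's inequality, $k$ is lucky with probability at most $1/100$.

Suppose phase $k$ has at most $H$ steps and none of them is followed by a round. By (3), Lemma 3(a) and induction, block $k$ of agent $i$'s queries is $Y_i$-stepped through step $t_{k+1}$. If $k$ is not lucky, Lemma 3(b) gives, at that step,
$$\|P_k\|^2\le\frac1n+\Big(1-\frac1n\Big)\Big(\frac1{10}+\frac1{10}\Big)\le0.6.$$
This contradicts (4), so $k$ is lucky.

If $t_M\le N$, there are $M$ disjoint phases. At most $M/2$ contain a step followed by a round, and at most $N/H\le M/4$ have more than $H$ steps. Hence at least $M/4$ of the indices $0,\dots,M-1$ are lucky. By Markov's inequality this has probability at most $0.04$. ∎

### A.2 From Span Runs to Arbitrary Protocols

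Fix $M\ge2K$, $H=\lceil4N/M\rceil$ and $d=\lceil1000(H\kappa)^2\rceil$, which ensures $\kappa\le d$. Keep $2^m\ge\max\{12d^2,\lambda\}$. Call a quantity *polynomial* if it is at most a universal power of $N+n+b+d+m+M+\lambda+\kappa+1/\kappa$.

**Proposition 1.** *There are a universal $C_2\ge1$ and a polynomial $D$ with the following property. For every protocol in dimension $D$ with at most $K$ rounds, some instance satisfying Assumptions 1–3 with*
$$(L,\delta,\Delta,\sigma^2)=\big(C_2,\ C_2/\lambda,\ C_2M(m+\lambda),\ C_2/\kappa\big)$$
*gives $\|\nabla F(\hat\theta)\|\ge1/4$ with probability at least $0.9$.*

We first embed all points reachable by discretized span runs in polynomial dimension. We then attach a small tag to each response, which lets a memoryless oracle recover a query's coefficients. Finally, we hide the construction by a random rotation.

**Parameters** Let $\Gamma\ge1$ be a polynomial bound on all $\|g_i^0\|$. For a large universal $C_1$ and a small universal $c_1$, set
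$$\mu=\frac1{30\lambda},\qquad R=C_1\lambda\sqrt{(M+1)(m+1)},\qquad q=\frac1{100nN},\qquad\gamma=c_1\min\{1,\sqrt{q/\kappa}\},$$
$$h=\frac\gamma{4nN\Gamma},\qquad\zeta=\frac{\gamma h}4,\qquad\Lambda=\Big\lceil\frac{8R}{\gamma h}\Big\rceil+1.$$

**Reachable points** Define recipes and names by simultaneous recursion, starting from the zero recipe.

- A *recipe* $\alpha$ is a finitely supported map from names to $\{-\Lambda,\dots,\Lambda\}$. Its value is $x(\alpha)=h\sum_\nu\alpha(\nu)g(\nu)$.
- A *name* $\nu=(\xi,\alpha,\mathcal A)$ consists of $\xi\in\{0,1\}^d$, a recipe, and a multiset of $n-1$ recipes. Its value $g(\nu)$ is the response $g^0$, with noise $\xi$, to an agent at $x(\alpha)$ whose teammates are at the values of $\mathcal A$.

The *ancestors* of a name are the name itself and the ancestors of all names in the supports of its recipes. Let $\mathcal N$ be the set of names with at most $nN$ ancestors. Let $\mathcal X$ be the set of values of recipes supported on at most $nN$ names in $\mathcal N$.

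A name in $\mathcal N$ is specified by listing its ancestors in order of construction. Each entry has at most $2^d(2\Lambda+1)^{n^2N}$ possibilities. Hence $\log|\mathcal N|$, $\log|\mathcal X|$ and $\max_{x\in\mathcal X}\|x\|$ are polynomial.

**Compression** The Johnson–Lindenstrauss lemma [7] states that any $r$ vectors of norm at most 1 can be mapped linearly into dimension $O(\iota^{-2}\log(1+r))$, changing each inner product by at most $\iota\in(0,1)$.

Apply it, after rescaling, to each level of the vectors $g(\nu)$, $x$, $\nabla f(x)$ and $\nabla F^0(x)$, for $\nu\in\mathcal N$ and $x\in\mathcal X$. For any polynomial $1/\iota$, we obtain a linear map $\Pi$ into polynomial dimension that acts level by level and is the identity on levels with $\ell=0$. It preserves the inner products of these vectors within $\iota$, both on each level and in total. Applying the lemma to an orthonormal family and normalizing also gives unit *tags* $(e_\nu)_{\nu\in\mathcal N}$, in a separate space of polynomial dimension, with $|\langle e_\nu,e_{\nu'}\rangle|\le\iota$ for $\nu\ne\nu'$.

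The formula for $I$ uses only the levels with $\ell=0$ and the Euclidean structure of the top levels. It therefore defines a function on the compressed levels, with the bounds of Lemma 1.

**Lemma 5.** *We can choose $\iota\le\gamma h/(40nNR)$, with $1/\iota$ polynomial, and a function $\tilde f$ on the compressed levels, such that $\nabla\tilde f$ is $C$-Lipschitz and $\tilde f(0)-\inf\tilde f\le CM(m+\lambda)$. Moreover, the local gradients of $\tilde J(Z)=\frac1n\sum_i\tilde f(z_i)+I(Z)$ satisfy*
$$\|\tilde G_i(\Pi X)-\Pi G_i^0(X)\|\le\gamma\qquad\text{for all }X\in\mathcal X^n. \tag{5}$$

*Proof.* Let $L_0\ge1$ be a universal Lipschitz constant of $\nabla f$. For $x\in\mathcal X$, put
$$\psi_x^\pm(z)=f(x)+\langle\Pi\nabla f(x),z-\Pi x\rangle\pm\tfrac{L_0}2\|z-\Pi x\|^2.$$
Completing the square expresses $\min_z(\psi_{x'}^+-\psi_x^-)(z)$ as $f(x')-f(x)$ plus a fixed linear combination of inner products of $\Pi x,\Pi x',\Pi\nabla f(x),\Pi\nabla f(x')$. With the identity in place of $\Pi$, this minimum is nonnegative, because $f$ lies between the two quadratics. Hence $\psi_x^--C\iota\le\psi_{x'}^+$ for all $x,x'\in\mathcal X$.

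Following [3], with $**$ denoting the convex biconjugate, define
$$\tilde f=\Big(\min_{x\in\mathcal X}\psi_x^++\tfrac{L_0}2\|\cdot\|^2\Big)^{**}-\tfrac{L_0}2\|\cdot\|^2.$$
The conjugate of the function in parentheses is a maximum of $1/(2L_0)$-strongly convex quadratics. The biconjugate is therefore convex and $2L_0$-smooth, so $\tilde f$ is $L_0$-smooth.

The biconjugate lies above every convex minorant. Since $\psi_x^--C\iota+\frac{L_0}2\|\cdot\|^2$ is an affine minorant,
$$\psi_x^--C\iota\le\tilde f\le\psi_x^+. \tag{6}$$
Similarly, using Lemma 1,
$$\tilde f\ge\min_x\inf\psi_x^+=\min_x\Big(f(x)-\frac{\|\Pi\nabla f(x)\|^2}{2L_0}\Big)\ge-CM(m+\lambda).$$
Also $\tilde f(0)\le f(0)=0$.

By (6) and smoothness, every vector $v$ satisfies
$$\langle\nabla\tilde f(\Pi x)-\Pi\nabla f(x),v\rangle\le C\iota+L_0\|v\|^2.$$
Optimizing over $v$ gives $\|\nabla\tilde f(\Pi x)-\Pi\nabla f(x)\|\le C\sqrt\iota$.

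It remains to treat $I$. Compression leaves each $S_k$ unchanged. By (2), $I_i^{k,m}$ is a linear combination of $x_1^{k,m},\dots,x_n^{k,m}$. Its coefficients, and $a_{k+1}$, are obtained from the Gram matrix of these vectors by sums, products and the fixed smooth functions $\omega,\omega',\Psi,\Psi'$. Their Lipschitz constants on the relevant bounded set are polynomial. So $\|I_i(\Pi X)-\Pi I_i(X)\|$ is at most a polynomial times $\iota$. A sufficiently small inverse-polynomial $\iota$ gives (5). ∎

**The oracle** Let $\mathbb R^{D_0}$ be the direct sum of the compressed levels and the tag space. Write its points as $z=(z',z'')$, and extend $\tilde J$ so that it ignores $z''$. The *codeword* of $\nu\in\mathcal N$ is $r(\nu)=(\Pi g(\nu),\gamma e_\nu)$.

Let $\alpha_z(\nu)$ be the nearest integer to $\langle z'',e_\nu\rangle/(\gamma h)$, with ties rounded down. Call $Z=(z_1,\dots,z_n)$ *decodable* if:

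- each $\alpha_{z_j}$ is a recipe and $\|z_j'-\Pi x(\alpha_{z_j})\|\le\gamma$;
- the names $\nu_i(\xi)=(\xi,\alpha_{z_i},\{\alpha_{z_j}\}_{j\ne i})$ belong to $\mathcal N$.

The second condition does not depend on $i$ or $\xi$, and it implies $x(\alpha_{z_j})\in\mathcal X$. At a decodable tuple, draw an independent $\xi'\sim\text{Bernoulli}(q)$ and respond with
$$\tilde g_i=r(\nu_i(\xi))+\frac{\xi'}q\Big(\tilde G_i(Z)-\mathbb E_\xi\,r(\nu_i(\xi))\Big).$$
At any other tuple, respond with $\tilde g_i=\tilde G_i(Z)$.

This oracle is unbiased, memoryless and symmetric in the agents. By (5) and Lipschitz continuity, the vector in parentheses has norm at most $C\gamma$. The randomness of $g(\nu_i(\xi))$ lies in a level on which $\Pi$ is the identity. The variance is therefore at most $C/\kappa+\gamma^2+C\gamma^2/q\le C'/\kappa$ for a universal $C'$.

**Rotation** Let $U:\mathbb R^{D_0}\to\mathbb R^D$ be a uniformly random linear isometry. Put $\rho(\theta)=R\phi(\theta/R)$ and $z_i=U^\top\rho(\theta_i)$, so that $\|z_i\|\le3R$. The final loss and responses are
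$$J_U(\Theta)=\tilde J(Z)+\frac\mu{2n}\sum_i\|\theta_i\|^2,\qquad g_i=\rho'(\theta_i)U\tilde g_i+\mu\theta_i. \tag{7}$$
The Jacobian $\rho'$ is $C$-bounded and $C/R$-Lipschitz. By (5), $\|\tilde G_i(0)\|\le2$, so $\|\tilde G_i(Z)\|\le CR$ on the tuples that occur. Lemmas 1 and 5 and the product rule now give Assumptions 1–3 with the parameters in Proposition 1.

Fix the random seeds of the agents and server. A *script* specifies, for every step, a name in $\mathcal N$ for each agent, a broadcast and a round decision, with at most $K$ rounds. Given $U$, we *replay* it by running the protocol with these broadcasts and decisions, using the specified codewords as $\tilde g_i$ in (7).

**Lemma 6.** *For some polynomial $D$, the following holds with probability at least $0.99$ over $U$. In the replay of every script, each $U^\top\rho(\theta_i^t)$ is within $\zeta$ of the span of the codewords visible to agent $i$. Also, $U^\top\rho(\hat\theta)$ is within $\zeta$ of the span of all codewords in the script.*

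*Proof.* Fix a script and one query or the output $\theta$. Let $\mathcal S$ be the corresponding span, which does not depend on $U$. By induction over steps, $\theta$ depends on $U$ only through $U|_{\mathcal S}$.

Condition on this restriction. For a unit vector $e\perp\mathcal S$, the vector $Ue$ is uniform on the unit sphere of a space of dimension at least $D-D_0$. A uniform unit vector $u$ in dimension $D'$ satisfies $\Pr[|\langle u,v\rangle|>a\|v\|]\le2e^{-D'a^2/2}$. Applying this to an orthonormal basis of $\mathcal S^\perp$ gives
$$\Pr\big[\operatorname{dist}(U^\top\rho(\theta),\mathcal S)>\zeta\big]\le2D_0\exp\left(-\frac{(D-D_0)\zeta^2}{18D_0R^2}\right).$$
There are at most $|\mathcal N|^{nN}2^{(b+1)N}$ scripts, each with $nN+1$ points. The logarithm of their total number is polynomial, so a union bound completes the proof. ∎

*Proof of Proposition 1.* We first show that decoding succeeds near a span. Suppose $\|z\|\le3R$ and $\|z-\sum_\nu v_\nu r(\nu)\|\le\zeta$, where $v$ is supported on a set $\mathcal V\subseteq\mathcal N$ of at most $nN$ names. Near-orthogonality of the tags gives $\|\sum_\nu v_\nu e_\nu\|\ge\|v\|_2/2$, so $\|v\|_2\le8R/\gamma$. For every $\nu\in\mathcal N$,
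$$\big|\langle z'',e_\nu\rangle/\gamma-v_\nu\big|\le\zeta/\gamma+\iota\|v\|_1<h/2.$$
Thus $\alpha_z$ is a recipe supported on $\mathcal V$, and $|h\alpha_z(\nu)-v_\nu|\le h$. Since $\|\Pi g(\nu)\|\le2\Gamma$,
$$\|z'-\Pi x(\alpha_z)\|\le\zeta+2nNh\Gamma\le\gamma. \tag{8}$$

Now run the protocol on (7). With probability at least $0.98$, the event of Lemma 6 holds and all $nN$ variables $\xi'$ are zero. On this event we claim that every query tuple is decodable, each decoded recipe is supported on names visible to its agent, and every response $\tilde g_i$ is a codeword.

Suppose this holds before step $t$. The execution so far is then the beginning of a replay, so Lemma 6 and (8) apply to each query at step $t$. The proper ancestors of each new name are among the at most $n(t-1)$ names issued earlier. The new names therefore belong to $\mathcal N$, which completes the induction.

Define $x_i^t=x(\alpha_{z_i^t})$ as long as all earlier $\xi'$ are zero and all tuples so far are decodable with recipes supported on visible names. From the first violation on, set $x_i^t=0$. With the same noise $\xi_i^t$ and the same rounds, this is a span run. Before any violation, its responses are exactly the values of the issued names.

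Apply Lemma 4 to this run, and apply (8) to $z=U^\top\rho(\hat\theta)$. With probability at least $0.94$, there is $x\in\mathcal X$ whose block $M$ is zero and for which $\|z'-\Pi x\|\le\gamma$. Let $\tilde F$ be the shared-policy objective of $\tilde J$. By (5),
$$\|\nabla\tilde F(z)-\Pi\nabla F^0(x)\|\le C\gamma.$$
For $c_1$ small enough, Lemmas 1 and 2 give a level $(k,\ell)$ with
$$\|(\nabla\tilde F(z))^{k,\ell}\|\ge0.4,\qquad\|z^{k,\ell}\|\le3\lambda,\qquad\|\nabla\tilde F(z)\|\le C\sqrt{(M+1)(m+1)}.$$

Let $F$ be the shared-policy objective of $J_U$. If $\|\hat\theta\|\le2R$, then $U^\top\nabla F(\hat\theta)=\nabla\tilde F(z)+\mu z$, whose level $(k,\ell)$ has norm at least $0.3$. If $\|\hat\theta\|>2R$, then for $C_1$ large enough,
$$\|\nabla F(\hat\theta)\|\ge2\mu R-C\sqrt{(M+1)(m+1)}\ge1.$$
So $\|\nabla F(\hat\theta)\|\ge1/4$ with probability at least $0.94$ over $U$, the seeds and the noise. Some fixed $U$ attains at least this probability. ∎

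### A.3 Proof of Theorems

**Theorem 1** Let $\bar\theta^j=\sum_iw_i\theta_i$ before update $j$. Then $\bar\theta^{j+1}=\bar\theta^j-\eta\hat g^j$, where $\hat g^j$ has a conditional mean $u^j$ and conditional variance at most $v$. Here $v=\sigma^2/(n\beta)$ in (a), and $v=\sigma^2/\beta$ in (b). In both cases $Q\le25T$ and $\beta\ge N/(50T)$.

Apply the descent inequality for the $2L$-smooth function $F$, together with $2\langle a,u\rangle=\|a\|^2+\|u\|^2-\|u-a\|^2$. Summing over $j$ with $\eta=1/(4L)$ gives
$$\sum_{j<Q}\mathbb E\|\nabla F(\bar\theta^j)\|^2\le8L\Delta+\frac{Qv}2+\sum_{j<Q}\mathbb E\Big[\|u^j-\nabla F(\bar\theta^j)\|^2-\tfrac12\|u^j\|^2\Big]. \tag{9}$$

(a) Let $e_j^2=\frac1n\sum_i\mathbb E\|\theta_i-\bar\theta^j\|^2$ before update $j$. By Assumption 2,
$$\frac1n\sum_i\mathbb E\|G_i(\Theta)-\nabla F(\bar\theta^j)\|^2\le(2Le_j)^2.$$
Subtracting the mean over agents is an orthogonal projection. So, between rounds, Minkowski's inequality gives
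$$e_{j+1}\le\tfrac32e_j+\eta\sigma/\sqrt\beta.$$
Each period starts with $e_j=0$, and $\sigma^2/\beta\le50\epsilon/B$. The choice of $\tau$ therefore gives
$$\mathbb E\|u^j-\nabla F(\bar\theta^j)\|^2\le(2Le_j)^2\le\big((3/2)^{\tau-1}-1\big)^2\frac{\sigma^2}\beta\le\frac\epsilon3.$$
Dividing (9) by $Q$ bounds the error by $\epsilon/3+\epsilon/4+\epsilon/3<\epsilon$. The bound on $K$ follows from $\tau\ge c\log(2+B)$.

(b) The teammates remain at the point $\bar\theta^{j_0}$ at which the current period began. Hence $\|u^j-\nabla F(\bar\theta^j)\|\le\delta\|\bar\theta^j-\bar\theta^{j_0}\|$. Apply the Cauchy–Schwarz inequality within each period and use $\delta(\tau-1)\le L$ to obtain
$$\sum_j\mathbb E\|u^j-\nabla F(\bar\theta^j)\|^2\le\delta^2\eta^2(\tau-1)^2\sum_j\mathbb E\|\hat g^j\|^2\le\frac1{16}\sum_j\big(\mathbb E\|u^j\|^2+v\big).$$
Since $v\le\epsilon/2$, inequality (9) bounds the error by $\epsilon/3+9v/16<\epsilon$. Finally, $\lceil Q/\tau\rceil\le1+25\delta\Delta/\epsilon$. ∎

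**Theorem 2** For a large universal $C_3$, choose
$$\lambda=\frac L\delta,\qquad\kappa=\frac{64C_2\epsilon}{\sigma^2},\qquad m=\lceil C_3\log(2+B+\lambda)\rceil,\qquad M=\left\lfloor\frac T{64C_2^2(m+\lambda)}\right\rfloor.$$
Whenever $M\ge1$, we have $M\le T\le N$ and hence $H\le5N/M$. This gives $H\kappa\le C(m+\lambda)B$, with $C$ independent of $C_3$. For $C_3$ large enough,
$$\max\{12d^2,\lambda\}\le Cm^4(2+B+\lambda)^8\le2^m.$$

With $C_3$ fixed, $m+\lambda\le C\max\{\log(2+B),\lambda\}=CT/K_0$. Thus $1\le K\le cK_0$ implies $M\ge2K$ when $c$ is small enough, and Proposition 1 applies.

Rescale its instance to
$$J(\Theta)=\frac{64C_2\epsilon}L\,J_U\left(\frac{L\Theta}{8C_2\sqrt\epsilon}\right),$$
and rescale the responses accordingly. Protocols for the two scalings correspond to one another. Gradients are multiplied by $8\sqrt\epsilon$, and their Lipschitz constants by $L/C_2$. The new instance has smoothness $L$, coupling $\delta$, variance at most $64C_2\epsilon/\kappa=\sigma^2$, and gap at most $64C_2^2\epsilon M(m+\lambda)/L\le\Delta$. With probability at least $0.9$, the output satisfies $\|\nabla F(\hat\theta)\|\ge2\sqrt\epsilon$.

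Finally, $m,M,\lambda\le T\le N$ and $B\le N\epsilon/\sigma^2$. The dimension in Proposition 1 therefore satisfies the stated bound. ∎

**Theorem 3** The upper bound is the smaller of the two bounds in Theorem 1, and part (a) alone suffices when $\delta=L$. By Theorem 2, every protocol with $K\le cK_0$ has $\mathbb E\|\nabla F(\hat\theta)\|^2\ge3.6\epsilon$ on some instance. Hence $K^*\ge\max\{1,cK_0\}$, which gives the lower bound. ∎
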